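\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Trial}{\mathrm{Trial}}
\renewcommand{\hat}{\widehat}

\title{Selecting the Best Strategy against an Arbitrary Adaptive Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player tries $K$ strategies in practice games against an opponent who may react to the whole history in any way. We show that the player can nevertheless stop, name a number of further games, and select a nearly best strategy for those games. With probability $1-\varepsilon$, its expected average score is within $\Delta$ of what any other strategy would have obtained in its place, counting the opponent's reactions to that strategy. We make no assumption on the opponent's memory, on how fast it adapts, or on whether its repairs last. The procedure, \emph{Verify-or-Challenge}, is explicit and uses only the observed scores. We prove matching lower bounds. The logarithm of the minimax number of games is of order $\Delta^{-1}\log K+(\varepsilon\Delta)^{-1}\log(1/\Delta)$. For fixed $\Delta$ and $\varepsilon$, the number itself is $K^{\lfloor1/\Delta\rfloor}$ up to logarithmic factors, whereas it is linear in $K$ against an opponent that does not adapt. Finally, we determine which infinite families of plans can be searched in this way. For a family closed under time shifts, selection is possible at every accuracy and minimum duration if and only if the family has zero topological entropy.
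\end{abstract}

\section{Introduction}

A red team that probes a defended system changes the system by probing it, and so does a player who rehearses against a learning program. Lyu and Xu \cite{lyu} formalized this as a selection problem. A player tries strategies, stops at a time of its choice, and selects one, which is judged against the opponent as it stands after practice. They determined, up to logarithmic factors, how many games are needed to select a strategy that meets a target win probability. Their guarantees assume that a repaired weakness stays repaired while it is being attacked, that some strategy starts above the target, and that win probabilities fall slowly. Their closing discussion asks about identifying the \emph{best} strategy when practice ends, about recoveries, about selecting for several games, and about a more open-ended search.

Without assumptions, identifying the best strategy looks hopeless. Consider an opponent that concedes only after one particular strategy has been used a hundred times in a row. A player who interleaves the strategies never sees a win. A player who tries long runs fares better, but the opponent may move its weakness after every run, or make it depend on the order of all earlier runs. The player passes through each history once and can try only one strategy there. To call a strategy best is to make a claim about $K-1$ continuations that will never be played. This leads to the question:
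\begin{equation}\tag{Q}\label{Q}
\parbox{0.8\linewidth}{\centering\itshape Can the player select a nearly best strategy for the coming games when nothing at all is assumed about the opponent?}
\end{equation}

We show that it can, provided that it also chooses how many games the selection is for. Let $V_n^w(j)$ be the expected average score of strategy $j$ if it is used in the $w$ games that follow the first $n$, given the history so far. We call these games a \emph{window} and $V_n^w(j)$ the \emph{value} of $j$. A procedure stops after $\tau$ games and either abstains ($\hat J=\varnothing$) or selects a strategy $\hat J$ and a window length $\hat W$. The \emph{shortfall} of a selection is
\[
R=\max_{j\in[K]}V_\tau^{\hat W}(j)-V_\tau^{\hat W}(\hat J).
\]
An \emph{environment} $\nu$ is any rule by which the opponent reacts to the history.

\begin{definition}[Success]\label{def:success}
Let $\Delta\in(0,1]$, $\varepsilon\in(0,1/2)$, and let the integer $H\geq1$ be a minimum window length. A procedure is \emph{$(N,\Delta,\varepsilon)$-successful} if, for every environment $\nu$,
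\[
\PP_\nu\{\hat J\neq\varnothing,\ H\leq\hat W\leq N-\tau,\ R<\Delta\}\geq1-\varepsilon.
\]
\end{definition}

Two familiar formulations are close to this one.

\paragraph{Comparison with policy regret.}
Policy regret \cite{arora} also counts the opponent's reactions to the alternative strategy, but it starts the alternative at the first game. It cannot be made small against opponents with unbounded memory, who may punish the first move forever. We start the alternative where practice ends, which is the choice that the player actually faces at that time. The two criteria differ on exactly the opponents that punish forever, and ours does not promise that practice has done no harm.

\paragraph{Comparison with selective learning.}
In selective learning \cite{qv19,qv21} and lookahead identification \cite{brukhim}, the learner chooses a future window as we do. There, however, the scores of all strategies are fixed in advance. Random sampling then estimates the scores of all strategies on a common stretch of time, and it remains to find a scale on which the past resembles the future. Against an adaptive opponent the first step fails, because the scores seen under random sampling need not be related to the value of any strategy.

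\subsection{Main results and ideas}

Let $N^\star$ be the least budget at which a successful procedure exists. Our answer to \eqref{Q} is that $N^\star$ is always finite. For small $\Delta$ and $\varepsilon$, Theorem~\ref{thm:minimax} gives
\begin{equation}\label{eq:intro}
\log N^\star\ \asymp\ \log H+\underbrace{\frac{\log K}{\Delta}}_{\text{search}}+\underbrace{\frac{\log(1/\Delta)}{\varepsilon\Delta}}_{\text{verification}} .
\end{equation}
The dependence on the number of strategies can be pinned down more exactly. For fixed $\Delta$, $\varepsilon$, and $H$,
\begin{equation}\label{eq:intro-degree}
N^\star=K^{\lfloor1/\Delta\rfloor+o(1)}\qquad(K\to\infty).
\end{equation}
Thus accuracy $0.4$ costs about $K^2$ games, accuracy $0.3$ about $K^3$, and accuracy $0.1$ about $K^{10}$. The freedom to choose the window is necessary: for any window length fixed in advance, no budget suffices (Proposition~\ref{prop:fixed}).

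The procedure carries an incumbent strategy and a claim $\theta$ about its value. Suppose that a challenger would average more than $\theta+\Delta$ over the current window. By playing that challenger, the player enters a stretch of games whose shorter subwindows also average more than $\theta+\Delta$. It can then raise its claim and work with a shorter window. Scores are bounded, so the claim can be raised only about $1/\Delta$ times. Each raise requires guessing one challenger among $K$, which explains \eqref{eq:intro-degree}.

The difficulty is that the player never learns whether a better challenger exists at the current history. Moreover, the opponent can imitate a good challenger and then stop conceding. We handle both problems by an accounting argument. At a given history, a private coin decides whether the player selects, continues with the incumbent, or tries a challenger. Whatever the first move loses in expectation is repaid by the surplus of the later selections that the other two moves lead to. The repayment rests on two deterministic inequalities, and so it holds in every environment.

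The argument needs the number of challengers only to be subexponential in the window length. It therefore applies to infinite families of plans that change strategy over time. Theorem~\ref{thm:entropy} shows that this is the exact boundary. For a shift-closed family with exponential growth, however slow, the opponent can force a shortfall close to one on all long windows.

\subsection{Related work}

\begin{itemize}
\item \textbf{Selection against an adaptive opponent.} We use the experiment of \cite{lyu}. We also borrow the idea of their verification rule, which turns a betting process into a privately randomized selection time. Their budget is polynomial and their guarantee concerns the very next game. Neither feature can be kept in our setting. For stationary scores, a $\Delta$-best strategy can be found in $O(K\Delta^{-2}\log(1/\varepsilon))$ games \cite{evendar}.

\item \textbf{Selective prediction and learning.} Drucker \cite{drucker} showed that the average of an arbitrary bounded sequence can be predicted over a window of the predictor's choice, and Qiao and Valiant \cite{qv19} found the optimal squared error. For selecting among $K$ fixed sequences of length $N$, \cite{qv21} obtains expected shortfall $O((\log\log K+\log\log N)/\log N)$ with full feedback. With bandit feedback, \cite{brukhim} gives $O(1/\sqrt{\log N})$ for $K$ up to about $N^{1/4}$. The hidden bandit of \cite{feige} has an adaptive decoy arm, but its benchmark arm is fixed in advance. Our use of nested time scales comes from these works.

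\item \textbf{Learning in reactive environments.} Comparisons with alternative policies are usually obtained by assuming that the opponent has bounded memory \cite{arora} or that one can recover from past play \cite{farias,ryabko}. Lattimore and Hutter \cite{lattimore} measure optimality from the current history, as we do. Their positive result is asymptotic and concerns countable classes of environments. We ask for a single selection, and in return obtain a finite budget that is uniform over all environments.

\item \textbf{Tools.} Our two inequalities use the capital process for bounded means \cite{waudby} and the potential method of online learning \cite{cbl}. The search lower bound adapts the combination locks of reinforcement learning \cite{koenig}. The verification lower bound is a multiscale construction in the spirit of \cite{qv19}. The impossibility for positive entropy combines an argument of Furstenberg \cite{furstenberg} with the second moment method for percolation on trees \cite{lyons}. All of these steps are proved here in full.
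\end{itemize}

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$ and $[x]_+=\max\{x,0\}$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.

\paragraph{Organization.} Section~\ref{sec:model} defines the problem. Section~\ref{sec:finite} treats $K$ strategies, Section~\ref{sec:plans} treats families of plans, and Section~\ref{sec:discussion} discusses the limits of the results. The proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

\subsection{The experiment}

Let $K\geq2$. In game $n$ the player uses a strategy $A_n\in[K]$ and receives an observation $O_n$ in a measurable space. The observation records $A_n$ and determines a score $Z_n\in[0,1]$. An environment is a sequence of probability kernels $\nu_n(\cdot\mid o_{1:n},j)$, $n\geq0$, giving the law of $O_{n+1}$ when $j$ is used after the history $o_{1:n}$. The kernels are arbitrary. The value is
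\[
V_n^w(j)=\EE\Bigl[\frac1w\sum_{t=n+1}^{n+w}Z_t\Bigr],
\]
where the expectation refers to running the kernels from $O_{1:n}$ with strategy $j$ in all $w$ games. A strategy may itself consult the earlier observations, since this dependence can be absorbed into $\nu$.

A procedure makes each decision from the history and a private random seed. As in \cite{lyu}, the opponent does not see the seed and receives no notice of the selection.

We use one closure property throughout. After any history, the remaining kernels again form an environment, which we call the \emph{continuation}. Its values are those of $\nu$ at the corresponding later histories.

\subsection{The minimax budget}

The \emph{minimax budget} $N^\star=N^\star(K,\Delta,\varepsilon,H)$ is the least $N$ such that an $(N,\Delta,\varepsilon)$-successful procedure exists for every observation space and score map. The budget covers both practice and the selected window. Our procedure reads only the scores, and our lower bounds use finite observation spaces and scores in $\{0,1\}$.

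\section{Selection among finitely many strategies}\label{sec:finite}

\subsection{The need for a variable window}

One might prefer to prescribe the window length, for example $w=1$ as in \cite{lyu}. An arbitrary opponent can then hide its choices on exactly that scale.

\begin{proposition}\label{prop:fixed}
Let $K=2$ and $w\geq1$. For every procedure that selects only windows of length $w$, there is an environment in which $\PP\{\tau<\infty,\ \hat J\neq\varnothing,\ R\leq1/2\}\leq3/4$.
\end{proposition}

The proof is in Appendix~\ref{app:fixed}.

\subsection{The Verify-or-Challenge procedure}

The procedure takes integers $m,r\geq1$ and numbers $\gamma,\delta\in(0,1/2]$. Here $m$ bounds the number of nested challenges, $r$ is the number of verification steps that raise the claim as much as one challenge, $\gamma$ is a precision, and $\delta$ bounds the probability of abstaining. Set
\[
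d=(m+1)r,\qquad s=\frac1{d-1},\qquad M=\Bigl\lceil\frac4\gamma\Bigr\rceil,\qquad Q=\Bigl\lceil\frac4{\gamma^2}\log\frac Ks\Bigr\rceil,\qquad L=M^rQ.
\]
Level $k$ has a threshold and a window length,
\[
\theta_k=1-ks\quad(k\leq d),\qquad w_k=HM^kQ^{\lfloor k/r\rfloor}\quad(0\leq k\leq d).
\]
Lower levels thus make higher claims about shorter windows. The ratio $M_k=w_k/w_{k-1}$ is an integer of size at least $M$, and $w_k/w_{k-r}=L$ for $k\geq r$. Define weights by $C_k=0$ for $k\leq0$ and
\begin{equation}\label{eq:weights}
C_k=1+\frac32\,C_{k-1}+\frac{\gamma KL}8\,C_{k-r},\qquad1\leq k\leq d.
\end{equation}
Finally, let $\phi(x)=\sqrt{x^2+\gamma^2}-\gamma$, a smoothed absolute value.

\begin{algorithm}[ht]
\caption{Verify-or-Challenge}\label{alg}
\small
Run $\Trial(d,1)$ repeatedly until it makes a selection. Abstain if $T=\lceil\frac32C_d\log(1/\delta)\rceil$ runs end without one.

\medskip
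$\Trial(k,j)$, for a level $k\geq1$ and an incumbent $j$, uses fresh private randomness. It makes one of three moves, with probabilities proportional to the three terms of \eqref{eq:weights}.
\begin{enumerate}
\item \textbf{Select.} Stop and select $j$ with window length $w_k$. Report the bracket $[\alpha,\beta]=[\theta_{k-1}-\gamma,\ \theta_{k-r}+\gamma]$.
\item \textbf{Verify.} Draw $I$ uniformly from $[M_k]$ and play $j$ for $I-1$ blocks of $w_{k-1}$ games. Let $x_i$ be the average score of block $i$ minus $\theta_{k-1}$, and put
\[
a_I=1+\tfrac12\,\phi'\bigl((x_1+\dots+x_{I-1})/M_k\bigr).
\]
With probability $\frac23a_I$, continue with $\Trial(k-1,j)$. Otherwise end the run.
\item \textbf{Challenge.} Draw $(j',I)$ uniformly from $[K]\times[L]$ and play $j'$ for $I-1$ blocks of $w_{k-r}$ games. Let $x_i$ be the average score of block $i$ minus $\theta_{k-r}$, and put
\[
\mathcal K_u=\frac sK\prod_{i=1}^u\Bigl(1+\frac{\gamma x_i}2\Bigr),\qquad b_I=\mathcal K_{I-1}\,\ind\{\mathcal K_u<1\text{ for all }u<I\}.
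\]
With probability $b_I$, continue with $\Trial(k-r,j')$. Otherwise end the run.
\end{enumerate}
\end{algorithm}

A move that would lead to a level below one has weight zero, so Algorithm~\ref{alg} is well defined. The weights make an immediate selection at a high level very unlikely. The procedure therefore settles for a modest claim only when attempts at higher claims rarely get through.

The bracket is meant to contain both the selected value and the best value. We measure its failure to do so by the \emph{miss}
\begin{equation}\label{eq:miss}
F=\bigl[\alpha-V_\tau^{\hat W}(\hat J)\bigr]_++\Bigl[\max_jV_\tau^{\hat W}(j)-\beta\Bigr]_+ .
\end{equation}
Every selection satisfies $R\leq\beta-\alpha+F$.

\subsection{Upper bounds}

\begin{theorem}[Arbitrary opponents]\label{thm:upper}
Let $N=\lceil3^{d+1}HK^mL^{2m+1}\log(1/\delta)\rceil$. The following hold for Algorithm~\ref{alg} in every environment.
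\begin{enumerate}[label=(\alph*)]
\item It abstains with probability at most $\delta$. Every selection satisfies $H\leq\hat W\leq N-\tau$ and $\beta-\alpha\leq\frac1{m+1}+2\gamma$. Moreover, $\EE[F\,\ind\{\hat J\neq\varnothing\}]\leq6s$.
\item Suppose that $\frac1{m+1}+4\gamma\leq\Delta$, $s\leq\varepsilon\gamma/12$, and $\delta=\varepsilon/2$. Then, with probability at least $1-\varepsilon$, it makes a selection and $\hat\theta=\alpha-\gamma$ satisfies
\begin{equation}\label{eq:bracket}
\hat\theta<V_\tau^{\hat W}(\hat J)\leq\max_jV_\tau^{\hat W}(j)<\hat\theta+\Delta.
\end{equation}
In particular, it is $(N,\Delta,\varepsilon)$-successful.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. Part (b) also gives an assumption-free version of the target problem of \cite{lyu}. Given a target $q$, keep the selection if $\hat\theta\geq q$ and decline otherwise. On the event \eqref{eq:bracket}, a kept strategy exceeds the target over the chosen window, and declining certifies that no strategy reaches $q+\Delta$ over that window.

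\subsection{Lower bounds}

Both exponential costs in Theorem~\ref{thm:upper} are unavoidable.

\begin{theorem}[Search and verification]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $K\geq3$, then $N^\star\geq(\frac12-\varepsilon)(K-1)^{\lfloor1/\Delta\rfloor}$.
\item If $K\geq2$, $\Delta\leq1/66$, and $\varepsilon\leq1/22$, then $N^\star>b^{\,b/(88\varepsilon)}$, where $b=\lfloor1/(33\Delta)\rfloor$.
\end{enumerate}
\end{theorem}

We prove the two parts in Appendices~\ref{app:search} and~\ref{app:verification}. In part (a), one secret change of strategy always improves the score by at least $\Delta$, until the player has guessed $\lfloor1/\Delta\rfloor$ secrets in a row. In part (b), the opponent hides a rare difference between two strategies on each of many time scales. It does so after every history, so the player cannot wait for a favorable moment. Combining the upper and lower bounds gives the following.

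\begin{theorem}[Minimax budget]\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The relation \eqref{eq:intro} holds for all $K\geq2$, $H\geq1$, $\Delta\leq1/66$, and $\varepsilon\leq1/22$.
\item Fix $\Delta\in(0,1]$, $\varepsilon\in(0,1/2)$, and $H$, and let $m=\lfloor1/\Delta\rfloor$. There are constants $c,C>0$, independent of $K$, such that
\[
cK^m\leq N^\star\leq CK^m(\log K)^{2m+1}.
\]
\item Let $H=1$ and $\Delta\leq1/1452$, and count a failure to select within the budget as shortfall one. The least budget $N$ at which $\EE_\nu R\leq\Delta$ can be guaranteed for all $\nu$ satisfies $\log N\asymp\Delta^{-1}\log(K/\Delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. For fixed $K$, part (c) says that the optimal expected shortfall is of order $\log\log N/\log N$. This is the rate that \cite{qv21} attains when all scores are fixed in advance and fully observed.

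\section{Selection among infinitely many plans}\label{sec:plans}

The player may also consider changing strategy during the window. A \emph{plan} is a sequence $\pi\in[K]^{\mathbb N}$, and $V_n^w(\pi)$ is the expected average score when $\pi_1,\dots,\pi_w$ are used in games $n+1,\dots,n+w$. Let $\Pi$ be a nonempty family of plans that is \emph{shift-closed}, meaning that deleting the first entry of a member gives a member. A procedure now selects a plan from $\Pi$, and the shortfall is measured against the best plan in $\Pi$. Practice is unrestricted. Section~\ref{sec:finite} is the case of constant plans.

Let $\Pi_w$ be the set of prefixes of length $w$ of members of $\Pi$. Since $|\Pi_{u+w}|\leq|\Pi_u||\Pi_w|$, the \emph{topological entropy}
\[
h(\Pi)=\lim_{w\to\infty}\frac1w\log|\Pi_w|
\]
exists.

\begin{theorem}[Entropy dichotomy]\label{thm:entropy}
\leavevmode
\begin{enumerate}[label=(\alph*)]
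\item If $h(\Pi)=0$, then for all $\Delta$, $\varepsilon$, and $H$, some procedure is $(N,\Delta,\varepsilon)$-successful with a finite $N$.
\item If $h(\Pi)>0$, then for every $\eta\in(0,1/3)$ there is an $H$ with the following property. For every $N$ and every procedure, some environment satisfies
\[
\PP\{\hat J\neq\varnothing,\ H\leq\hat W\leq N-\tau,\ R<1-2\eta\}\leq3\eta.
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:entropy} in Appendix~\ref{app:entropy}. For example, the player can compete with all plans that switch at most $u/\log(u+2)$ times in any $u$ consecutive games, for every $u$. This family is uncountable. It cannot compete with all plans whose switches are at least a thousand games apart.

\section{Discussion}\label{sec:discussion}

Assumptions on the opponent are not needed to identify a nearly best strategy, but they are needed to do so within a practical number of games. The budgets in Theorem~\ref{thm:minimax} are very large, and no procedure avoids them. The two constructions behind Theorem~\ref{thm:lower} show what a useful assumption must exclude: long chains of secret improvements, and rare changes on many time scales. It would be valuable to characterize the classes of opponents for which a polynomial budget suffices.

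Our guarantee is relative to the history that practice produces. It also relies on the opponent receiving no signal that practice has ended. An evaluation that the opponent can tell apart from deployment by outside cues is not covered.

Two more specific questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:minimax}(b) is needed. We also do not know what replaces entropy for infinite families of plans that react to the observations.

\begin{thebibliography}{99}\small
\bibitem{lyu} Z. Lyu and X. Xu. Sequential selection against an adaptive opponent. arXiv:2611.30006, 2026.
\bibitem{arora} R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem{qv19} M. Qiao and G. Valiant. A theory of selective prediction. In \emph{COLT}, 2019.
\bibitem{qv21} M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. In \emph{COLT}, 2021.
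\bibitem{brukhim} N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
\bibitem{evendar} E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem{drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.
\bibitem{feige} U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. In \emph{FOCS}, 2014.
\bibitem{farias} D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. \emph{Journal of the ACM}, 53(5), 2006.
\bibitem{ryabko} D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. \emph{Theoretical Computer Science}, 405(3), 2008.
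\bibitem{lattimore} T. Lattimore and M. Hutter. Asymptotically optimal agents. In \emph{ALT}, 2011.
\bibitem{waudby} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1), 2024.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{koenig} S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In \emph{AAAI}, 1993.
\bibitem{furstenberg} H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Mathematical Systems Theory}, 1, 1967.
\bibitem{lyons} R. Lyons. Random walks and percolation on trees. \emph{Annals of Probability}, 18(3), 1990.
\end{thebibliography}

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

The function $\phi$ satisfies $\phi(0)=0$, $|\phi'|\leq1$, $0\leq\phi''\leq1/\gamma$, and
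\begin{equation}\label{eq:phi}
[\,|x|-\gamma\,]_+\leq\phi(x)\leq|x|.
\end{equation}
For $|x|\leq1$ we also have $\phi(x)=x^2/(\sqrt{x^2+\gamma^2}+\gamma)\geq x^2/2$, because $\gamma\leq1/2$. Our potential is
\[
\psi(x)=4x+\phi(x).
\]
It is $5$-Lipschitz, it is at least $4x$, and it is nonpositive for $x\leq0$.

\subsection{Two deterministic inequalities}

The first inequality shows that verification recovers the potential of a long block from its sub-blocks, with one copy of $\phi$ to spare.

\begin{lemma}[Verification]\label{lem:verify}
Let $n\geq4/\gamma$ and $x_1,\dots,x_n\in[-1,1]$. Put $u_i=(x_1+\dots+x_i)/n$ and $a_i=1+\phi'(u_{i-1})/2$. Then
\[
\frac1n\sum_{i=1}^na_i\psi(x_i)\geq\psi(u_n)+\phi(u_n).
\]
\end{lemma}

\begin{proof}
Taylor's theorem gives $\phi(u_i)-\phi(u_{i-1})\leq\phi'(u_{i-1})x_i/n+x_i^2/(2\gamma n^2)$. Summing over $i$,
\[
\frac1n\sum_i4a_ix_i=4u_n+2\sum_i\phi'(u_{i-1})\frac{x_i}n\geq4u_n+2\phi(u_n)-\frac1{\gamma n^2}\sum_ix_i^2 .
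\]
Since $a_i\geq1/2$, $\phi(x_i)\geq x_i^2/2$, and $n\geq4/\gamma$,
\[
\frac1n\sum_ia_i\phi(x_i)\geq\frac1{4n}\sum_ix_i^2\geq\frac1{\gamma n^2}\sum_ix_i^2 .
\]
Adding the two displays proves the lemma.
\end{proof}

The second shows that a challenge earns almost one unit when the challenger is good and loses almost nothing otherwise.

\begin{lemma}[Challenge]\label{lem:challenge}
Let $\kappa\in(0,1)$, $n\geq4\gamma^{-2}\log(1/\kappa)$, and let $x_1,\dots,x_n\in[-1,1]$ have mean $\bar x$. Put $\mathcal K_u=\kappa\prod_{i\leq u}(1+\gamma x_i/2)$ and $b_i=\mathcal K_{i-1}\ind\{\mathcal K_u<1\text{ for all }u<i\}$. Then
\[
\frac\gamma8\sum_{i=1}^nb_i\psi(x_i)\geq\ind\{\bar x>\gamma\}-\kappa.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $u$ with $\mathcal K_u\geq1$, or $n$ if there is none. As $\psi(x)\geq4x$, the left side is at least
\[
\sum_{i\leq\sigma}\frac\gamma2\,\mathcal K_{i-1}x_i=\mathcal K_\sigma-\kappa.
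\]
Always $\mathcal K_\sigma\geq0$. If $\bar x>\gamma$, the inequality $\log(1+y)\geq y-y^2$ for $|y|\leq1/2$ gives
\[
\log\mathcal K_n\geq\log\kappa+\frac{n\gamma^2}2-\frac{n\gamma^2}4\geq0,
\]
and hence $\mathcal K_\sigma\geq1$.
\end{proof}

\subsection{The gain of a trial}

Credit each selection with $6s$ and charge it its miss \eqref{eq:miss}. The \emph{gain} of $\Trial(k,j)$, started at the first game of an environment $\nu$, is
\[
\Gamma_k(j,\nu)=\EE_\nu\bigl[(6s-F)\,\ind\{\text{the trial makes a selection}\}\bigr].
\]
This includes selections made by the lower trials that it calls. Put $\Gamma_0=0$. Let $Y_k(j)$ be the average of the first $w_k$ scores when $j$ is used throughout, so that $\EE_\nu Y_k(j)=V_0^{w_k}(j)$.

\begin{lemma}\label{lem:gain}
For every $0\leq k\leq d$, every strategy $j$, and every environment $\nu$,
\[
C_k\,\Gamma_k(j,\nu)\geq\EE_\nu\,\psi\bigl(Y_k(j)-\theta_k\bigr).
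\]
\end{lemma}

\begin{proof}
We use induction on $k$, for all $j$ and $\nu$ at once. For $k=0$ the left side is zero, and the right side is nonpositive because $\theta_0=1$.

Let $k\geq1$. Then $0\leq\theta_{k-1}\leq1$ and $\theta_{k-r}\geq0$. Put
\[
X=Y_k(j)-\theta_{k-1},\qquad P=\sum_{j'\in[K]}\PP_\nu\{Y_k(j')>\theta_{k-r}+\gamma\}.
\]
Write $C_k\Gamma_k(j,\nu)=G_1+G_2+G_3$, where $G_i$ is the gain conditional on move $i$, multiplied by the $i$th term of \eqref{eq:weights}. A move of weight zero contributes zero.

\emph{Step 1: Selecting.} By Jensen's inequality and \eqref{eq:phi}, the first term of the miss is
\[
[-\EE X-\gamma]_+\leq\EE[-X-\gamma]_+\leq\EE\phi(X).
\]
Since $\beta=\theta_{k-r}+\gamma\geq0$ and scores are at most one, the second term is at most $\sum_{j'}\EE[Y_k(j')-\beta]_+\leq P$. Therefore
\begin{equation}\label{eq:G1}
G_1\geq6s-\EE\phi(X)-P.
\end{equation}

\emph{Step 2: Verifying.} Consider the experiment in which $j$ is used for all $w_k$ games, and define $x_i$ and $a_i$, $i\leq M_k$, in that experiment as in move 2. The mean of the $x_i$ is $X$. Given $I=i$, the first $i-1$ blocks of the trial have the same law as in this experiment, and they determine $a_i$.

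Apply the induction hypothesis in the continuation after these blocks. It shows that $C_{k-1}$ times the conditional gain of $\Trial(k-1,j)$ is at least the conditional expectation of $\psi(x_i)$ given these blocks. For $k=1$ this says only that the latter is nonpositive. Averaging over the blocks and over $I$, and then using Lemma~\ref{lem:verify},
\begin{equation}\label{eq:G2}
G_2\geq\frac32\cdot\frac1{M_k}\sum_{i=1}^{M_k}\EE\Bigl[\frac23a_i\psi(x_i)\Bigr]\geq\EE\psi(X)+\EE\phi(X).
\end{equation}

\emph{Step 3: Challenging.} We claim that
\begin{equation}\label{eq:G3}
G_3\geq P-s.
\end{equation}
If $k\leq r$, then $G_3=0$, and $P=0$ because $\theta_{k-r}\geq1$. Let $k>r$, so that $\theta_{k-r}\in[0,1]$. For each $j'$, write $\EE^{j'}$ for the experiment in which $j'$ is used for all $w_k$ games, and define $x_i$ and $b_i$, $i\leq L$, as in move 3. The mean of the $x_i$ is $Y_k(j')-\theta_{k-r}$. The argument of Step 2, with the induction hypothesis at level $k-r$, gives
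\[
G_3\geq\frac{\gamma KL}8\cdot\frac1{KL}\sum_{j'\in[K]}\EE^{j'}\sum_{i=1}^Lb_i\psi(x_i).
\]
Since $L\geq Q$, Lemma~\ref{lem:challenge} applies with $\kappa=s/K$ and yields \eqref{eq:G3}.

\emph{Step 4: Adding up.} In the sum of \eqref{eq:G1}--\eqref{eq:G3}, the terms $\EE\phi(X)$ and $P$ cancel. Hence
\[
C_k\Gamma_k(j,\nu)\geq\EE\psi(X)+5s\geq\EE\psi(X+s),
\]
and $X+s=Y_k(j)-\theta_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $\theta_d=-s$, so Lemma~\ref{lem:gain} gives $\Gamma_d(1,\nu)\geq4s/C_d$ in every environment. Let $S$ be the event that one run of $\Trial(d,1)$ makes a selection. Since $F\geq0$, it follows that
\[
\PP(S)\geq\frac2{3C_d}\qquad\text{and}\qquad\EE[F\ind_S]\leq6s\,\PP(S).
\]
Each run starts in a continuation and uses fresh randomness, so both inequalities hold for it conditionally on the past. The first bounds the probability of abstaining by $\exp(-2T/(3C_d))\leq\delta$. At most one run selects, so summing the second over the runs that are reached gives $\EE[F\ind\{\hat J\neq\varnothing\}]\leq6s$.

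The width of the bracket is
\[
(r-1)s+2\gamma=\frac{r-1}{(m+1)r-1}+2\gamma\leq\frac1{m+1}+2\gamma.
\]

By induction on $k$, the games played by a trial at level $k$, together with any window that it selects, number at most $w_k$. Every selected window has length at least $H$. Thus $\tau+\hat W\leq Tw_d$, where $w_d=HL^{m+1}$.

Next, $C_k\leq3^kB_k$ for $k\geq1$, where $B_k=(KL)^{\lceil k/r\rceil-1}$. Indeed, by induction the three terms of \eqref{eq:weights} are at most $3^{k-1}B_k$ times $1$, $3/2$, and $1/16$, respectively. So $C_d\leq3^d(KL)^m$. As $\frac32C_d\log(1/\delta)\geq1$, we get $T\leq3^{d+1}(KL)^m\log(1/\delta)$, and hence $Tw_d\leq N$. This proves (a).

For (b), Markov's inequality gives $\PP\{\hat J\neq\varnothing,\ F\geq\gamma\}\leq6s/\gamma\leq\varepsilon/2$. With probability at least $1-\varepsilon$, there is therefore a selection with $F<\gamma$. In that case the selected value exceeds $\alpha-\gamma=\hat\theta$, and the best value is less than $\beta+\gamma\leq\hat\theta+\frac1{m+1}+4\gamma\leq\hat\theta+\Delta$. \qed

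\section{Proofs of the lower bounds}

In each proof we draw the environment at random before the first game, independently of the seed. Values are computed in the environment that is drawn. An upper bound on the average probability of success then holds for some fixed environment as well. The event $\{\tau=n\}$ and the selection made on it are determined by the seed and $O_{1:n}$. After conditioning on these, we may treat $\tau$, $\hat J$, and $\hat W$ as constants. A block of games has \emph{started} if its first game is at most $\tau$. A win has score one and a loss has score zero.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Divide time into blocks of $\lceil w/2\rceil$ games, and give the blocks independent uniform labels in $\{1,2\}$. All games of a block are won if the strategy used in its first game equals its label. Otherwise all are lost.

A started block covers fewer than $w/2$ games of the window, and their scores do not depend on the selection. The remaining games lie in at most two unstarted blocks, whose labels are independent of the seed and the history. With conditional probability at least $1/4$, all these labels differ from $\hat J$. The other strategy then wins all the remaining games and $\hat J$ loses them, so $R>1/2$. \qed

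\subsection{The cost of the search}\label{app:search}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $m=\lfloor1/\Delta\rfloor$ and identify the strategies with the residues modulo $K$. Draw independent uniform keys $\sigma_1,\sigma_2,\ldots\in\{1,\dots,K-1\}$. Starting from $A_0=1$ and $S_0=0$, the opponent updates a height by
\[
S_t=\begin{cases}
S_{t-1},&A_t=A_{t-1},\\
\min\{S_{t-1}+1,m\},&A_t=A_{t-1}+\sigma_t,\\
0,&\text{otherwise.}
\end{cases}
\]
Game $t$ is won with probability $S_t/m$, and the observation is $(A_t,Z_t)$.

The key $\sigma_t$ is independent of the seed, the earlier keys, and the earlier observations. Given these, a change of strategy in game $t$ matches the key with probability $1/(K-1)$. To reach height $m$ within $N$ games, the changes numbered $i,\dots,i+m-1$ must all match for some $i\leq N$. This has probability at most $N(K-1)^{-m}$.

Suppose that $S_\tau<m$. For every window length, the strategy $A_\tau+\sigma_{\tau+1}$ has value $(S_\tau+1)/m$, and every other strategy has value at most $S_\tau/m$. Thus $R\geq1/m\geq\Delta$ unless $\hat J=A_\tau+\sigma_{\tau+1}$, which has conditional probability at most $1/(K-1)\leq1/2$. Success therefore requires $1-\varepsilon\leq\frac12+N(K-1)^{-m}$.
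\end{proof}

\subsection{The cost of verification}\label{app:verification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may take $K=2$, since further strategies can be made copies of strategy $2$. We have $b\geq2$. Put
\[
p=11\varepsilon\leq\frac12,\qquad D=\Bigl\lfloor\frac b{8p}\Bigr\rfloor+1>\frac b{88\varepsilon}.
\]
We construct a random environment in which, after any history, any selection with a window length $w\leq b^D$ has $R>\Delta$ with conditional probability at least $p/(4e)>\varepsilon$. This implies $N^\star>b^D$.

\emph{Step 1: The environment.} For $0\leq\ell\leq D$, divide time into consecutive \emph{$\ell$-blocks} of $b^\ell$ games. The \emph{parent} of an $\ell$-block is the $(\ell+1)$-block that contains it. Each block $B$ of a level $\ell<D$ receives an independent hidden \emph{label} $\omega_B$, equal to $1$, $2$, or $0$ with probabilities $p$, $p$, and $1-2p$. The labels specify the environment, which runs as follows.

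Each such block $B$ has an \emph{anchor} $a(B)$ and a \emph{signal} $X_B\in\{0,1,2\}$. If $B$ is the first block in its parent, or if the preceding block of its level had a nonzero signal, then $a(B)=B$. Otherwise $B$ inherits the anchor of that preceding block. In the first game of $B$, a fresh coin lands heads with probability $1/b$. The signal is $\omega_{a(B)}$ on heads and $0$ on tails, and it is included in the observation of that game.

The \emph{sign} of $B$ is $-1$ if the strategy used in its first game equals $X_B$, and $+1$ otherwise. A game is won if the signs of the $D$ labeled blocks that contain it have product $+1$. Note that the signals do not depend on the strategies used, and that given the labels they are independent across levels.

\emph{Step 2: The posterior.} Condition on the seed and the history at the selection. The likelihood of the labels is the product of $\PP(X_B\mid\omega_{a(B)})$ over the started blocks, so the labels remain independent.

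Call a label \emph{live} if it belongs to an unstarted block, or to the anchor of the first unstarted block of some level. Only live labels affect future signals. A live label has so far governed $u\leq b-1$ signals, all equal to zero. Its posterior probability of being $1$, and likewise of being $2$, is therefore
\begin{equation}\label{eq:posterior}
\frac{p(1-1/b)^u}{1-2p+2p(1-1/b)^u}\in\Bigl[\frac pe,\ p\Bigr].
\end{equation}
This holds after every history. Applying it just before an unstarted block $B$ begins, and averaging, shows that the posterior probability of $\{X_B=j\}$ is at most $p/b$ for $j=1,2$.

\emph{Step 3: The values.} Let $t$ be a game in the window and $B$ the $\ell$-block that contains it. Let $\mu_{\ell,t}(j)$ be the expected sign of $B$, given the labels and the history, when $j$ is used throughout the window. If $B$ has started, this is a known sign that does not depend on $j$. Otherwise
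\[
\mu_{\ell,t}(j)=1-2\,\PP(X_B=j\mid\text{labels, history})\in[0,1].
\]
In both cases, Step 2 shows that the posterior mean of $1-|\mu_{\ell,t}(j)|$ is at most $2p/b$. By independence across levels,
\[
G:=V_\tau^w(1)-V_\tau^w(2)=\frac1{2w}\sum_{t=\tau+1}^{\tau+w}\Bigl[\prod_{\ell<D}\mu_{\ell,t}(1)-\prod_{\ell<D}\mu_{\ell,t}(2)\Bigr].
\]
Exchanging $1$ and $2$ in all live labels preserves the posterior and negates $G$. Whichever strategy is selected, we thus have, under the posterior,
\begin{equation}\label{eq:symmetry}
\PP(R>\Delta)=\tfrac12\,\PP(|G|>\Delta).
\end{equation}

\emph{Step 4: Choosing one label.} Let $\ell<D$ be the largest level with $b^\ell-1\leq w/2$. Then $w\leq2b^{\ell+1}$, by maximality if $\ell<D-1$ and by $w\leq b^D$ otherwise. At least $w/2$ games of the window lie in unstarted $\ell$-blocks. They form an interval that meets at most three $(\ell+1)$-blocks. Choose one of these that contains at least $w/6$ of them, and let $\mathcal T$ be the set of such games in it.

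The anchor of the first unstarted $\ell$-block in this parent is determined by the history. Let $\omega_*$ be its label, which is live. Fix all other labels, and let $G^{(1)}$ and $G^{(2)}$ be the values of $G$ when $\omega_*=1$ and $\omega_*=2$.

Couple the two cases by using the same future coins. In both, the first heads among the unstarted $\ell$-blocks of this parent produces a nonzero signal, after which $\omega_*$ is never used again. That signal is $1$ in one case and $2$ in the other, and all other signals agree. For $t\in\mathcal T$, let $f_t$ be the probability that this first heads occurs in the $\ell$-block containing $t$. Then $f_t\geq b^{-1}(1-1/b)^{b-1}\geq1/(eb)$. Changing $\omega_*$ from $1$ to $2$ raises $\mu_{\ell,t}(1)$ by $2f_t$ and lowers $\mu_{\ell,t}(2)$ by $2f_t$ for $t\in\mathcal T$, and changes nothing else. Hence
\begin{equation}\label{eq:difference}
G^{(2)}-G^{(1)}=\frac1w\sum_{t\in\mathcal T}f_t\,[U_t(1)+U_t(2)],\qquad U_t(j)=\prod_{\ell'\neq\ell}\mu_{\ell',t}(j).
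\end{equation}

\emph{Step 5: The other levels do not cancel this effect.} For $t\in\mathcal T$, the blocks containing $t$ at levels below $\ell$ are unstarted, so their factors are nonnegative. The blocks at levels above $\ell$ are the same for all $t\in\mathcal T$, and each contributes either a fixed sign or a nonnegative factor. The numbers $U_t(j)$, for $t\in\mathcal T$ and $j=1,2$, are therefore all nonnegative or all nonpositive.

Moreover, $1-|U_t(j)|\leq\sum_{\ell'\neq\ell}(1-|\mu_{\ell',t}(j)|)$, which has posterior mean at most $2p(D-1)/b\leq1/4$. By Markov's inequality, with probability at least $1/2$ over the other labels, the average of $|U_t(j)|$ over $\mathcal T\times\{1,2\}$ is at least $1/2$. In that case \eqref{eq:difference} gives
\[
|G^{(2)}-G^{(1)}|\geq\frac{|\mathcal T|}{ebw}\geq\frac1{6eb}\geq\frac{33\Delta}{6e}>2\Delta,
\]
so $|G^{(i)}|>\Delta$ for at least one $i\in\{1,2\}$. By \eqref{eq:posterior}, $\omega_*$ takes that value with probability at least $p/e$, independently of the other labels. Thus $\PP(|G|>\Delta)\geq p/(2e)$, and \eqref{eq:symmetry} completes the proof.
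\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\emph{Part (a).} For the upper bound, take $m=\lfloor2/\Delta\rfloor$, $\gamma=\Delta/8$, $r=\lceil49/\varepsilon\rceil$, and $\delta=\varepsilon/2$. Then $d-1\geq96/(\varepsilon\Delta)$, so Theorem~\ref{thm:upper}(b) applies. Also $d\lesssim1/(\varepsilon\Delta)$ and
\[
\log L=r\log M+\log Q\lesssim\varepsilon^{-1}\log(1/\Delta)+\log K.
\]
Substituting into the formula for $N$ gives the upper bound in \eqref{eq:intro}.

For the lower bound, it suffices to bound $\log N^\star$ below by a constant times each of the three terms. Clearly $N^\star\geq H$. In Theorem~\ref{thm:lower}(b) we have $1/\Delta\leq66b\leq b^8$, so $\log N^\star\gtrsim(\varepsilon\Delta)^{-1}\log(1/\Delta)$. This also covers the search term when $K=2$. For $K\geq3$ we have $\frac12-\varepsilon\geq(K-1)^{-2}$, and Theorem~\ref{thm:lower}(a) gives
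\[
\log N^\star\geq(\lfloor1/\Delta\rfloor-2)\log(K-1)\gtrsim\Delta^{-1}\log K.
\]

\emph{Part (b).} The lower bound is Theorem~\ref{thm:lower}(a), with $c$ decreased if necessary to cover $K=2$. For the upper bound, note that $1/(m+1)<\Delta$. Take $\gamma=(\Delta-\frac1{m+1})/4$, $\delta=\varepsilon/2$, and $r$ large enough that $s\leq\varepsilon\gamma/12$. None of these depends on $K$, so $L=O(\log K)$ and Theorem~\ref{thm:upper}(b) gives the claim.

\emph{Part (c).} Take $r=1$, $m=\lceil18/\Delta\rceil$, $\gamma=\Delta/6$, and $\delta=\Delta/4$. By Theorem~\ref{thm:upper}(a),
\[
\EE R\leq\frac1{m+1}+2\gamma+\frac6m+\delta\leq\Delta,
\]
and $\log N\lesssim\Delta^{-1}\log(K/\Delta)$. Conversely, by Markov's inequality, a procedure with $\EE_\nu R\leq\Delta$ for all $\nu$ is $(N,22\Delta,1/22)$-successful. Since $22\Delta\leq1/66$, part (a) gives the matching lower bound. \qed

\section{Proof of the entropy dichotomy}\label{app:entropy}

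\subsection{Zero entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a)]
Choose $m$, $r$, $\gamma$, and $\delta$ to satisfy the conditions of Theorem~\ref{thm:upper}(b). Let $w_0=H$. Given $w_{k-1}$, choose a multiple $w_k$ of it such that
\[
M_k=\frac{w_k}{w_{k-1}}\geq\max\Bigl\{\frac4\gamma,\ \frac4{\gamma^2}\log\frac{K_k}s\Bigr\},\qquad\text{where }K_k=|\Pi_{w_k}|.
\]
This is possible because $\log|\Pi_w|=o(w)$. Modify Algorithm~\ref{alg} in three ways.
\begin{enumerate}[label=(\roman*)]
\item At a level $k>r$, replace $K$ by $K_k$ and $L$ by $L_k=w_k/w_{k-r}$, both in \eqref{eq:weights} and in the challenge.
\item Draw the challenger from a set of $K_k$ members of $\Pi$, one for each prefix in $\Pi_{w_k}$. The first incumbent is any member of $\Pi$.
\item After following a plan for $t$ games, pass it to the lower trial with its first $t$ entries deleted. The result lies in $\Pi$.
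\end{enumerate}

The proof of Lemma~\ref{lem:gain} now applies with plans in place of strategies. In Step 1, a value over $w_k$ games depends only on a prefix of that length, so the best value is attained by one of the $K_k$ challengers. In Steps 2 and 3, change (iii) ensures that the plan passed down generates precisely block $i$ of the original plan. The choice of $M_k$, together with $L_k\geq M_k$, gives the hypotheses of Lemma~\ref{lem:verify} and of Lemma~\ref{lem:challenge} with $\kappa=s/K_k$. The proof of Theorem~\ref{thm:upper} then gives \eqref{eq:bracket} with probability at least $1-\varepsilon$, within the finite budget $Tw_d$.
\end{proof}

\subsection{Positive entropy}

We first spread a measure evenly over the plans. This is a finite form of Furstenberg's argument \cite{furstenberg}.

\begin{lemma}\label{lem:measure}
Let $h=h(\Pi)>0$. For every $w$, there is a probability measure $\mu$ on $\Pi_w$ under which each word $v$ is a prefix with probability at most $e^{-h|v|}$.
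\end{lemma}

\begin{proof}
In the tree of prefixes of $\Pi_w$, give the edge entering $v$ the capacity $e^{-h|v|}$. A unit flow from the root to the leaves defines the required measure. By the max-flow min-cut theorem, it suffices to show that $\sum_{v\in\mathcal C}e^{-h|v|}\geq1$ whenever $\mathcal C$ is a set of nonempty words of length at most $w$ that contains a prefix of every member of $\Pi_w$.

Suppose not. Then $\lambda=\sum_{v\in\mathcal C}e^{-h'|v|}<1$ for some $h'\in(0,h)$. Because $\Pi$ is shift-closed, every plan in $\Pi$ is an infinite concatenation of words from $\mathcal C$. Each member of $\Pi_n$ is thus a prefix of a finite concatenation of length less than $n+w$, and distinct members give distinct concatenations. It follows that
\[
|\Pi_n|\,e^{-h'(n+w)}\leq\sum_{i\geq1}\lambda^i<\infty\qquad\text{for all }n.
\]
This gives $h\leq h'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
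Put $p=\eta^2$, choose an integer $b$ with $e^{-hb}\leq p\eta$, and let $H=\lceil2b/\eta^2\rceil$. Give an independent Bernoulli$(p)$ label to every finite sequence of strategies whose length is a multiple of $b$, including the empty sequence. For each $i\geq0$, the score in games $ib+1,\dots,(i+1)b$ is the label of $(A_1,\dots,A_{ib})$. The observation is $(A_t,Z_t)$.

Condition on the seed and the history at a selection with window length $w\geq H$. The labels of sequences longer than $\tau$ are still independent Bernoulli$(p)$ variables. Let $t_1<\dots<t_g$ be the multiples of $b$ in $[\tau+b,\tau+w)$. Then $t_i-\tau\geq ib$ and $t_1-\tau<2b\leq\eta^2w$. Each $x\in\Pi_w$, appended to $A_{1:\tau}$, meets one label at each of the lengths $t_1,\dots,t_g$. These $g$ labels determine its scores in all games of the window after $t_1$.

The selected plan therefore has conditional expected value at most $p+\eta^2=2\eta^2$. By Markov's inequality, its value exceeds $\eta$ with probability at most $2\eta$.

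Call $x\in\Pi_w$ \emph{open} if its $g$ labels all equal one. An open $x$ has value at least $1-\eta^2$. With $\mu$ from Lemma~\ref{lem:measure}, put $\Xi=p^{-g}\mu\{x:x\text{ is open}\}$, so that $\EE\Xi=1$. Let $c(x,x')$ be the number of the $g$ labels that $x$ and $x'$ share. If $c(x,x')\geq i$, the two words have a common prefix of length at least $ib$. This has probability at most $e^{-hib}$ under $\mu\times\mu$. Hence
\[
\EE\Xi^2=\sum_{x,x'}\mu(x)\mu(x')\,p^{-c(x,x')}\leq\sum_{i\geq0}\Bigl(\frac{e^{-hb}}p\Bigr)^i\leq\frac1{1-\eta}.
\]
By the Cauchy--Schwarz inequality, an open $x$ exists with probability at least $(\EE\Xi)^2/\EE\Xi^2\geq1-\eta$.

With conditional probability at least $1-3\eta$, we thus have $R\geq1-\eta^2-\eta\geq1-2\eta$. Averaging over the seed and the history, and then fixing the labels, gives the required environment.
\end{proof}

\end{document}
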